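# Alliances of highway users under the nucleolus

Claude

*Autonomous unpublished manuscript*

**Abstract.** When the fixed costs of a highway are shared among groups of users, several groups may merge in order to negotiate as one. Such an alliance never pays more under the Owen value, but it may under the coalitional Tijs value. This paper settles the same question for the nucleolus. If each group travels one connected stretch of a linear road, no alliance pays more than its members paid separately. The alliance may have any size, its members may be far apart, and nobody needs to travel the whole road. With arbitrary routes and $n$ groups, an alliance can multiply its payment by at most $n/2$, and this factor is asymptotically attained. Losses already occur on a linear road with two vehicle classes. Finally, among efficient, symmetric and covariant rules for arbitrary routes, only the Shapley value never lets an outsider gain from an alliance.

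## 1. Introduction

This paper asks whether highway users can lose by negotiating together when costs are shared according to the nucleolus (Schmeidler, 1969).

Vázquez-Brage et al. (1997) showed that airlines never lose by merging when landing fees follow the Owen value. Gómez-Rodríguez et al. (2024) extended this result to generalized highway problems and found that it fails for the coalitional Tijs value. That contrast is one of their reasons for using the Shapley value between unions in their Shapley-Tijs value. They leave the nucleolus out of their analysis, although it is a standard solution in this setting. Kuipers et al. (2013) compute it for highway games, Sudhölter and Zarzuelo (2017) axiomatize it, and Maggiorano et al. (2025) give a combinatorial strongly polynomial algorithm that covers all concave cost games.

Mergers under the nucleolus have been studied in markets, for instance by Legros (1987) and by Tejada and Álvarez-Mozos (2016). The closest earlier result concerns airport games, where the nucleolus is population monotonic (Sönmez, 1994). There, an alliance amounts to the departure of all its members but one, so no outsider pays less and the alliance cannot lose. This argument is unavailable on a highway, where an alliance can reduce the payments of some outsiders. Hokari (2000) found a related failure of monotonicity in convex games.

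Our first contribution is to prove that alliances are nevertheless never harmful in any highway problem with connected routes. The main difficulty arises when no user spans the road. An alliance may then join parts of the road that were only weakly linked, and the resulting problem no longer has connected routes. We bound the effect on each side of such a link and show that the two effects offset each other.

Our second contribution measures the possible loss with arbitrary routes. The worst ratio between the payments after and before an alliance is $n/2-O(\sqrt n)$, where $n$ is the number of unions. We also show that, together with three standard axioms, the requirement that no outsider gain characterizes the Shapley value.

Section 2 collects the necessary tools and Section 3 proves these results. Section 4 gives a harmful alliance in the model with vehicle classes of Gómez-Rodríguez et al. (2024). Section 5 concludes.

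## 2. Preliminaries

### 2.1. Highway problems and alliances

Only the total paid by each a priori union matters here. We therefore work with the quotient problem, whose players are the unions. A union may consist of a single traveler.

**Definition 2.1.** A *generalized highway problem* $\Gamma=(N,K,C,T)$ consists of a finite set $N$ of unions, a finite ordered set $K$ of sections, costs $C(t)\ge0$, and routes $T(i)\subseteq K$, possibly empty. Each section $t$ has a nonempty set $N_t$ of users. The associated game is $c(S)=C(T(S))$, where $T(S)=\bigcup_{i\in S}T(i)$. If every route is an interval of $K$, then $\Gamma$ is a *highway problem*.

An *alliance* is a nonempty set $A\subseteq N$. In the problem $\Gamma^A$, its members are replaced by one union $r$ with route $T(A)$. A coalition *separates* $A$ if it contains some but not all of its members. The other coalitions are identified with those of $\Gamma^A$.

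A coalition $U$ *encloses* $t$ if $N_t\subseteq U$. Let $v(U)=c(N)-c(N\setminus U)$ be the cost of the sections it encloses. For an efficient allocation $z$, put
$$\sigma_z(S)=c(S)-z(S),\qquad e_z(U)=\sigma_z(N\setminus U)=z(U)-v(U).$$
We call $\sigma_z(S)$ the *slack* of $S$. Both functions are submodular, and they are nonnegative if $z$ is in the core.

By Hall's theorem, a core allocation can be written as $z=\sum_tz^t$, where $z^t\ge0$ divides $C(t)$ among $N_t$. Consequently,
$$e_z(U)=\sum_{(i,t):\ i\in U,\ N_t\not\subseteq U}z_i^t,\qquad \sigma_z(S)=\sum_{(i,t):\ i\notin S,\ N_t\cap S\ne\emptyset}z_i^t. \tag{1}$$

### 2.2. The nucleolus

The nucleolus $\nu$ of a concave cost game is the efficient allocation that lexicographically maximizes the increasingly ordered vector of slacks. We use the following facts.

- **(N1)** It lies in the core, is covariant under the addition of additive games, and is a continuous piecewise linear function of the game (Schmeidler, 1969; Kohlberg, 1971).
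- **(N2)** Let $\lambda_z(i,j)=\min\{e_z(U): i\in U,\ j\notin U\}$. An efficient $z$ is the nucleolus if and only if $\lambda_z(i,j)=\lambda_z(j,i)$ for all $i\ne j$ (Maschler et al., 1972).
- **(N3)** For a core allocation $z$ and $M\subseteq N$, the *reduced game* $S\mapsto\min_{Q\subseteq N\setminus M}\{c(S\cup Q)-z(Q)\}$ on $M$ is concave. If $z=\nu$, its nucleolus is $z|_M$ (see Peleg and Sudhölter, 2007).

A coalition with positive slack at some core allocation also has positive slack at $\nu$, since otherwise their midpoint would improve on $\nu$. Applying this to the Shapley value $\Phi_i=\sum_{t\in T(i)}C(t)/|N_t|$ has two consequences. First, $\nu_i>0$ whenever $c(i)>0$. Second, call a problem *linked* if each coalition other than $\emptyset$ and $N$ shares a section of positive cost with its complement. In a linked problem, all these coalitions have positive slack at $\nu$.

**Lemma 2.1.** *Let $x$ be the nucleolus and let $\mu>0$. Raise, possibly to $+\infty$, the costs of some coalitions with $\sigma_x\ge\mu$. If $z$ is lexicographically optimal for the new slacks $\tilde\sigma$, then $\min\{\tilde\sigma_z(S),\mu\}=\min\{\sigma_x(S),\mu\}$ for all $S$.*

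*Proof.* Consider the coalitions with $z(S)\ne x(S)$, and let $\theta$ be the least of their values $\tilde\sigma_x(S)$ and $\tilde\sigma_z(S)$. It suffices to exclude $\theta<\mu$. If $\theta$ is attained at $z$, all these coalitions have slack above $\theta$ at $(x+z)/2$, which contradicts the optimality of $z$. Otherwise $\theta$ is attained at $x$ by a coalition whose cost was not raised. Then $x+\varepsilon(z-x)$ improves on $x$ in the original game for small $\varepsilon>0$. ∎

Forming an alliance is equivalent to raising to $+\infty$ the costs of the coalitions that separate it.

## 3. Main results

Sections 3.1 to 3.4 prove the following theorem.

**Theorem 3.1.** *For every highway problem $\Gamma$ and every alliance $A$,*
$$\nu_r(\Gamma^A)\le\sum_{i\in A}\nu_i(\Gamma).$$

### 3.1. The nucleolus seen from one union

We begin with a structural lemma. It uses uncrossing in the manner of Gomory and Hu (1961), and is related to the description by partitions and antipartitions of Arin and Iñarra (1998).

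Let $z$ be a core allocation of a generalized highway problem; we omit it from the subscripts. Fix a *root* $r\in N$ and a set $F\subseteq N\setminus\{r\}$ of *frozen* unions, and let $O=N\setminus(F\cup\{r\})$. Assume that $\lambda$ is symmetric on $O\cup\{r\}$.

For $k\in O$, let $\lambda_k=\lambda(k,r)$. This is the minimum of both $e$ and $\sigma$ over the coalitions that contain $k$ but not $r$. Let $U_k$ and $S_k$ be the smallest minimizers of $e$ and $\sigma$, respectively. We also assume the following condition.

**(H)** There is a union $u$ such that, whenever some $U_k$ contains some $g\in F$, we have $u\in U_k\cap O$ and $g\in S_u$.

These assumptions hold when $z=\nu$ and $F=\emptyset$. Write $S(Q)=\bigcup_{l\in Q\cap O}S_l$.

**Lemma 3.1.** *Let $k,l\in O$.*

*(a) If $l\in U_k$, then $U_l\subseteq U_k$ and $\lambda_l\le\lambda_k$. The same holds with $S$ in place of $U$.*

*(b) If $Q\subseteq S(Q)$, then $\sigma(S(Q))\le e(Q)$.*

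*(c) $U_k\subseteq S_k$.*

*(d) $U_k$ and $U_l$ are nested or disjoint. If $k\notin U_l$ and $l\notin S_k$, then $U_l\cap S_k=\emptyset$.*

*Proof.* (a) We have $e(U_k\cap U_l)+e(U_k\cup U_l)\le\lambda_l+\lambda_k$, and the two terms are at least $\lambda_l$ and $\lambda_k$. Hence $U_k\cap U_l$ is a minimizer for $l$. The argument for $S$ is identical.

(b) Let $S^i=S_{l_i}$ be the distinct maximal sets among the $S_l$ with $l\in Q\cap O$. The sets $Q_i=Q\setminus\bigcup_{j\ne i}S^j\subseteq S^i$ are disjoint, and $l_i\in Q_i$ by (a). We claim that
$$\sigma(S(Q))+\sum_ie(Q_i)\le e(Q)+\sum_i\sigma(S^i). \tag{2}$$
In (1), each payment $z_p^t$ is counted at most once on the left. If it is counted in $\sigma(S(Q))$, it is counted in some $\sigma(S^i)$. If it is counted in $e(Q_i)$, then $t$ has a user outside $Q$ or in some $S^j$ with $j\ne i$, so it is counted in $e(Q)$ or $\sigma(S^j)$. This proves (2), and (b) follows from $e(Q_i)\ge\lambda_{l_i}=\sigma(S^i)$.

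For the remaining parts we need the implication
$$l\in U_k\ \text{ and }\ k\in S_l\quad\Longrightarrow\quad U_l=U_k\ \text{ and }\ S_l=S_k. \tag{3}$$
Here $\lambda_k=\lambda_l$, and we may assume $k\ne l$. Suppose that $X$ contains $k$ but not $l$ and that $e(X)\le\lambda_k$. If $r\notin X$, then $U_k\subseteq X$. If $r\in X$, then $S_l\subseteq N\setminus X$. Both are impossible, so $\lambda(l,k)=\lambda(k,l)>\lambda_k$. This forces $k\in U_l$ and $l\in S_k$, and (3) follows from (a).

(c) By (H), we may take $Q=U_k$ in (2). Since $\sigma(S(Q))\ge\lambda_k=e(Q)$, each $Q_i$ is a minimizer for $l_i$, so $U_{l_i}\subseteq S^i$. Choose $i$ with $k\in S^i$ and apply (3).

(d) Suppose that $U_k$ and $U_l$ are not nested. Put $Q=U_k\cap U_l$ and $S=S(Q)$. Then $Q\subseteq S$ by (H), and $k,l\notin S$ by (a) and (3). Counting payments as in (b) gives
$$e(U_k\setminus S)+e(U_l\setminus S)+e(Q)\le e(U_k)+e(U_l)+\sigma(S).$$
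By (b), $U_k\setminus S$ is a minimizer for $k$, so $Q=\emptyset$. The last assertion follows in the same way from the submodular inequality $e(U_l\setminus S_k)+\sigma(S_k\setminus U_l)\le e(U_l)+\sigma(S_k)$. ∎

Call $Y\subseteq O$ *closed* if $S_k\cap O\subseteq Y$ for every $k\in Y$. The *parts* of $Y$ are the maximal sets among the $U_k$ with $k\in Y$. They are disjoint and cover $Y$. The *tight set* of a part $U_h$ is $S_h$, which does not depend on the choice of $h$.

Let $\mathcal S(Y)$ be the family of these tight sets, and let $m(S)$ be the number of parts with tight set $S$. By Lemma 3.1, a part is contained in $S\in\mathcal S(Y)$ if its tight set is, and is disjoint from $S$ otherwise.

Now let the costs and $z$ depend continuously and piecewise linearly on a parameter. Outside finitely many parameter values, all these sets are locally constant; dots denote derivatives there. Put $d(S)=m(S)\dot\sigma(S)$. Differentiating $e(U_h)=\sigma(S_h)$ yields
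$$d(S)=\theta_S\Big(f(S)-\sum_{S'\in\mathcal S(Y),\ S'\subsetneq S}d(S')\Big),\qquad \theta_S=\frac{m(S)}{m(S)+1}\in[\tfrac12,1). \tag{4}$$
Here $f(S)=\dot c(S)-\sum_{\text{parts }U\subseteq S}\dot v(U)-\dot z(S^\circ)$, and $S^\circ$ consists of the frozen members of $S$ that lie in no part.

**Lemma 3.2.** *Let $\mathcal U$ be a finite family of sets, no three of them pairwise incomparable. Suppose that $d(S)=\theta_S\big(1-\sum_{S'\in\mathcal U,\,S'\subsetneq S}d(S')\big)$ on $\mathcal U$, with $\theta_S\in[\frac12,1)$. Then $\sum_Sd(S)\ge0$. If $\mathcal U$ has a smallest member, the sum is at least $\frac12$.*

*Proof.* By Dilworth's (1950) theorem, $\mathcal U$ splits into two chains. Let $a_i$ and $b_j$ be the partial sums of $d$ along them, with $a_0=b_0=0$. Then $a_i=(1-\theta)a_{i-1}+\theta(1-b_j)$, where $j$ counts the members of the second chain below the current set. The same holds with the chains exchanged. By induction on inclusion, all partial sums lie in $[0,1]$.

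A smallest member $S_0$ has $d(S_0)=\theta_{S_0}\ge\frac12$. The other values, divided by $1-\theta_{S_0}$, satisfy the same recursion. ∎

### 3.2. Stretches crossed by a union

We prove Theorem 3.1 by induction on $|N|+|A|$, and may assume $2\le|A|<|N|$. By (N1) and (N3), we can delete sections with zero cost or a single user, and unions with empty routes. If two consecutive sections have no common user, we insert between them a section of cost $\varepsilon$, used by one user of each. By continuity, we may thus assume that $\Gamma$ is linked.

Until the end of Section 3.4, let $x=\nu(\Gamma)$, $y=\nu(\Gamma^A)$, $O=N\setminus A$, and
$$\mu=\min\{\sigma_x(S):S\text{ separates }A\}>0.$$
For coalitions that do not separate $A$, Lemma 2.1 gives
$$\min\{\sigma_x(S),\sigma_y(S)\}<\mu\ \Rightarrow\ y(S)=x(S),\qquad e_x(U)\le\mu\ \Rightarrow\ y(U)\ge x(U). \tag{5}$$
Call a union $k$ *small* if $x_k\le\mu$. Since $e_x(\{k\})=x_k$, a small outsider has $y_k\ge x_k$, and a small member of $A$ has $x_k=\mu$.

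**Remark 3.1.** Suppose that $A$ lies in a coalition $Q$ of small unions with $\sigma_x(Q)\le\mu$. Then $y(Q)\le x(Q)$ by (5), and hence $y_r\le x(A)$.

Given an interval $I=[a,b]$ of sections, let $L$ be the set of unions using a section before $I$, and $R$ the set of those using a section after $I$. Let $Z$ consist of the remaining unions, whose routes lie inside $I$.

**Proposition 3.1.** *Suppose that $L\cap R\ne\emptyset$, $T(Z)=I$, $\sigma_x(Z)\le\mu$, and $Z$ consists of small unions and meets $A$. Then $y_r\le x(A)$.*

*Proof.* Fix $u\in L\cap R$ and let $F=A\cap Z$. By Remark 3.1, we may assume $F\ne A$. Merge $A\setminus F$ into a root $r$, and let $x'$ be the resulting nucleolus. By induction, $x'(O\cup F)\ge x(O\cup F)$. Lemma 2.1 gives $x'_k\ge x_k$ on $Z$ and $x'(Z)\le x(Z)$. Thus $x'=x$ on $Z$, and $x'(O)\ge x(O)$. Moreover, coalitions separating $F\cup\{r\}$ have slack at least $\mu$ at $x'$.

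*Step 1: a path from $x'$ to $y$.* For each $g\in F$, add a section of cost $2\delta$ used only by $g$ and $r$, and freeze $z_g=\mu+\delta$. On $O\cup\{r\}$, let $z$ be the nucleolus of the corresponding reduced game. Apart from a constant $\delta|F|$ charged to $r$, this game is
$$S\longmapsto\min_{B\subseteq F}\big\{c(S\cup B)-\mu|B|+\delta\,n(S,B)\big\},$$
where $n(S,B)=|B|$ if $r\notin S$, and $n(S,B)=|F\setminus B|$ otherwise.

On $O$, we have $z=x'$ for $\delta=0$ and $z=y$ for large $\delta$. It therefore suffices to prove $\dot z(O)\ge0$. Compared with $\delta=0$, only coalitions with slack at least $\mu$ have their cost raised. By Lemma 2.1, $z_k\ge x_k$ on $Z$, and all nonempty proper coalitions have positive slack at $z$.

*Step 2: condition (H).* Let $g\in F\cap U_k$. By minimality, $U_k$ encloses a section used by $g$. This section lies in $I$, so $u\in U_k\cap O$. If $\delta<\mu$, adding $g$ to a coalition containing $u$ lowers its slack, so $g\in S_u$.

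If $\delta>\mu$, no such $g$ exists. Indeed, the sections enclosed by $U_k$ but not by $U_k\setminus Z$ lie in $I\setminus T(Z\setminus U_k)$. In terms of the original routes, this gives
$$e(U_k)-e(U_k\setminus Z)\ge x(U_k\cap Z)+\delta-C(I)+c(Z\setminus U_k)\ge\delta-\sigma_x(Z)>0.$$
Hence $k\in Z$ and $\lambda_u<\lambda_k$. But $T(k)\subseteq T(u)$ implies $k\in S_u$, contrary to Lemma 3.1(a).

*Step 3: no three sets of $\mathcal S(O)$ containing a given $g\in F$ are pairwise incomparable.* In this step, routes refer to the original sections only. Put $q_i=z_i$ on $O$ and $q_i=(\mu-\delta)^+$ on $F$. For $X\subseteq K$, define the submodular function
$$\chi(X)=C(X)-\sum_{i\ne r,\ T(i)\subseteq X}q_i.$$
It is at least the slack of the coalition of unions that contribute a positive term. Hence $\chi(X)>0$ for $X\ne\emptyset$, and $\chi(X)\ge\lambda_k$ when $T(k)\subseteq X$, with equality for $X=T(S_k)$.

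Suppose that $S^1,S^2,S^3$ are pairwise incomparable and contain $g$. By minimality, a tight set cannot be divided into two nonempty coalitions with disjoint routes. So the sets $X_i=T(S^i)$ are intervals with a common section, and we may assume $X_2\subseteq X_1\cup X_3$.

Let $U_h$ be a part with tight set $S^2$. It is disjoint from $S^1\cup S^3$, so it encloses no section of $T(h)$. Therefore $\lambda_h=z_h$. For $i=1,3$, we have $\chi(X_2\cup X_i)\ge\chi(X_i)$, and thus $\chi(X_2\cap X_i)\le\chi(X_2)=z_h$. Also $T(h)\not\subseteq X_i$, since otherwise adding $h$ would lower the slack of $S^i$. It follows that
$$2z_h\ge\chi(X_2\cap X_1)+\chi(X_2\cap X_3)\ge\chi(X_2)+\chi(X_1\cap X_2\cap X_3)+z_h>2z_h,$$
a contradiction.

*Step 4: the derivative.* Let $\iota_g=1$ if $g$ lies in a part of $O$, and $\iota_g=0$ otherwise. In (4), $f(S)=\sum_{g\in S\cap F}(1+\iota_g)$. By linearity, $d=\sum_g(1+\iota_g)d_g$, where $d_g$ solves the recursion of Lemma 3.2 on the tight sets containing $g$ and vanishes elsewhere. If $\iota_g=1$, these sets have a smallest member. Consequently,
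$$\dot z(O)=\sum_{g\in F}\Big((1+\iota_g)\sum_Sd_g(S)-\iota_g\Big)\ge0.\qquad∎$$

### 3.3. Stretches crossed by no union

If no union crosses $I$, each side sees the rest of the problem as a tail attached to its own end of the road. We first study such tails. The notation of Lemma 3.3 and of the definitions preceding it is local.

Take a problem with unions $O\cup\{r\}$, sections $K^-$ of positive cost, and functions $c^-$ and $v^-$. Assume that the routes of $O$ are nonempty intervals. Give each union a *reach* $\xi_i\ge0$, where $k\in O$ has $\xi_k>0$ only if it uses the last section of $K^-$. Let $\xi^*$ be the largest reach. For $U\subseteq O$, let $\bar\xi(U)$ be the largest reach outside $U$.

Let $\eta$ be a nonincreasing function on the set of reaches such that $\eta(\xi^*)=0$ and $\xi+\eta(\xi)$ is nondecreasing. For $0<E\le\xi^*$ and $w\ge0$, put
$$\beta(\xi)=\big(E-\xi-\min\{w,\eta(\xi)\}\big)^+.$$
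The game $G(E,w)$ has total cost $C(K^-)+E$ and is given, for nonempty $S,U\subseteq O$, by
$$c(S)=c^-(S)+\min\{E,\max_{k\in S}\xi_k\},\qquad v(U)=v^-(U)+B(U),\qquad B(U)=\beta(\bar\xi(U)).$$

This is a generalized highway game in which the routes of $O$ are intervals. To see this, take consecutive values $\xi'<\xi''$ among $0$ and the reaches. Append sections of total cost $\min\{E,\xi''\}-\min\{E,\xi'\}$, used by the $k\in O$ with $\xi_k\ge\xi''$. The root uses them too, except for a portion of cost $\beta(\xi')-\beta(\xi'')$ when $\xi'\ge\xi_r$.

Let $z$ be the nucleolus of $G(E,w)$, and define
$$\pi(Y)=c^-(Y)+E-z(Y),\qquad p(E,w)=z_r,\qquad s(E,w)=\min_{Y\subseteq O}\pi(Y).$$

**Lemma 3.3.** *If $0<E_0\le E_1\le\xi^*$ and $w_1\ge0$, then*
$$p(E_1,w_1)\le p(E_0,0)+\max\{w_1/2,\ s(E_1,w_1)-s(E_0,0)\}.$$

*Proof.* Move along a segment with $\dot E,\dot w\ge0$, and call $k\in O$ *long* if $\xi_k\ge E$. Let $Y$ be closed. The routes of the sets in $\mathcal S(Y)$ are intervals. For the sets containing a long union, these routes reach the end of the road, up to sections of zero cost, and so they are nested. Since $z_k>0$ on $O$, the sets themselves form a chain $\mathcal C(Y)$.

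A part with $B>0$ contains all the long unions, and there is then at least one long union. Let $B_Y$ be the value of $B$ on such a part of $Y$, or $0$ if there is none. In (4), $f=\dot E-\dot B_Y$ on $\mathcal C(Y)$ and $f=0$ elsewhere. Hence
$$\dot\pi(Y)=(\dot E-\dot B_Y)\prod_{S\in\mathcal C(Y)}(1-\theta_S). \tag{6}$$
If $B_Y>0$, the first factor lies in $[0,\dot w]$, so $0\le\dot\pi(Y)\le\dot w/2$.

We have $\dot p=\dot\pi(O)$ and $\dot s=\dot\pi(Y^*)$, where $Y^*$ is the largest minimizer of $\pi$. This set is closed, because for $k\in Y^*$,
$$\pi(Y^*\cup S_k)-\pi(Y^*)\le\sigma(S_k)-\sigma(S_k\cap Y^*)\le0.$$
By (6), $s$ is nondecreasing in $E$ and increases at rate at most $\frac12$ in $w$.

Suppose that $B_O=0$. Every part $U_h$ of $O$ then satisfies
$$e(U_h\setminus Y^*)+\pi(Y^*\setminus U_h)\le e(U_h)+\pi(Y^*).$$
Thus $U_h$ is disjoint from $Y^*$ unless $h\in Y^*$. It follows that $\mathcal C(Y^*)\subseteq\mathcal C(O)$, with the same numbers $\theta_S$, and (6) gives $\dot p\le\dot s$. In all cases, therefore,
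$$\dot p\le\max\{\dot w/2,\dot s\}. \tag{7}$$

Let $\Delta=w/2-s(E,w)+s(E_0,0)$. Consider the points of $[E_0,E_1]\times[0,w_1]$ where $\Delta=0$ and $p\le p(E_0,0)+w/2$. They form a nonempty compact set. Choose one that maximizes $E+w$.

The function $\Delta$ is continuous, piecewise linear, nonincreasing in $E$ and nondecreasing in $w$. If $E<E_1$ and $w<w_1$, it therefore vanishes on a short segment in some nonnegative direction. By (7), this contradicts our choice. If $E=E_1$, raise $w$ to $w_1$, with $\dot p\le\dot w/2$. If $w=w_1$, raise $E$ to $E_1$, with $\dot p\le\dot s$. Either way the bound follows. ∎

We return to $\Gamma$, $A$ and $I=[a,b]$. Let $K_L$ and $K_R$ be the sets of sections before and after $I$. If $L\cap R=\emptyset$, the amounts that $L$ and $R$ pay for $I$ under $x$ are
$$\mu_L=x(L)-C(K_L)\ge e_x(L),\qquad \mu_R=x(R)-C(K_R)\ge e_x(R).$$

**Proposition 3.2.** *Suppose that $L$ and $R$ are disjoint and different from $N$, and that:*

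*(i) $\mu_L,\mu_R\le\mu$, and all unions in $Z$ are small;*

*(ii) if $L\ne\emptyset$, every coalition that contains $L$ and does not use all of $I$ has $\sigma_x>\mu$, and likewise for $R$.*

*Then $y_r\le x(A)$.*

*Proof.* We may assume that Remark 3.1 does not apply. Put
$$\alpha=x(A\cap Z),\qquad D=y(Z\cap O)-x(Z\cap O)\ge0,\qquad \omega_0=\mu_L+\mu_R-D,$$
and let $\omega=C(I)-y(Z\cap O)=\omega_0+\alpha$. Let $c^-$ and $v^-$ count only sections outside $I$, and write $\ell(Q)=c^-(Q)-y(Q)$.

Define $\gamma_L=-\min_{Q\subseteq L\cap O}\ell(Q)\ge0$. Let $\mu'_L=\mu$ if $L$ meets $A$, and $\mu'_L=0$ otherwise. Every definition and claim for $L$ has a counterpart for $R$. By (i) and (5),
$$\gamma_L+\mu'_L\ge\mu_L. \tag{8}$$
In Steps 1 to 3 we assume $L\ne\emptyset$, and $j^*\in I$ denotes the last section used by $L$.

*Step 1: the reduced problem on $L$.* For $a-1\le j\le j^*$, let
$$\varphi(j)=\min_{Q\subseteq O\setminus L}\{C([a,j]\cup T(Q))-y(Q)\}.$$
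Define $\rho(j)$ in the same way with $Q\subseteq Z\cap O$. Define $\varphi_x(j)$ with $Q\subseteq N\setminus L$ and $x$ in place of $y$.

If $[a,j]\cup T(Q)$ misses a section of $I$, the members of $Q$ beyond that section can be dropped, since their slack is nonnegative. Hence $\varphi=\min\{\rho,\omega-\gamma_R\}$. Applying (ii) to $L\cup Q$ gives $\rho(j^*)\ge\min\{\omega,\mu_L+\mu-D\}$. So $\xi_L:=\varphi(j^*)$ satisfies
$$\xi_L=\omega-\gamma_R\qquad\text{or}\qquad \xi_L\ge\mu_L+\mu-D\ge\omega_0. \tag{9}$$
If $\alpha=0$, then $\rho(j^*)\ge\omega$ and the first alternative holds.

We claim that $\varphi_x=\min\{\varphi,\mu_L\}$. Taking $Q=N\setminus L$ shows $\varphi_x\le\mu_L$. If $\varphi(j)<\mu_L$, its minimizer has $y(Q)=x(Q)$ by (5), so $\varphi_x(j)\le\varphi(j)$.

Conversely, suppose that $\varphi_x(j)<\mu_L$. A choice of $Q$ that covers $I$ has value at least $C(I)-x(Z)-\mu_R=\mu_L$. We may therefore take a minimizer $Q\subseteq Z$. Its slack is below $\mu$, so it does not separate $A$, and by Remark 3.1 it does not contain $A$. Thus $Q\subseteq O$, and (5) gives $\varphi(j)\le\varphi_x(j)$. This proves the claim.

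The reduced game of $x$ on $L$ belongs to a highway problem $\Gamma_L$. Its sections are those of $K_L$, followed by sections $j\in[a,j^*]$ of cost $\varphi_x(j)-\varphi_x(j-1)$. Its nucleolus is $x|_L$, so $\varphi_x(j^*)=\mu_L$ and $\xi_L\ge\mu_L>0$.

If $A\subseteq L$, then $\varphi\le\omega-\gamma_R\le\mu_L$ by (8), so $\varphi=\varphi_x$. The reduced game of $y$ on $(L\cap O)\cup\{r\}$ is then that of $\Gamma_L^A$, and induction applies. We may thus assume $A\not\subseteq L$ and $A\not\subseteq R$, so that
$$\alpha+\mu'_L\ge\mu,\qquad \alpha+\mu'_R\ge\mu. \tag{10}$$

*Step 2: $\xi_L-\gamma_L\ge\mu$.* The left-hand side is the minimum of $C([a,j^*]\cup T(Q))-y(Q)$ over $Q\subseteq O$. If it were below $\mu$, a minimizer would have $y(Q)=x(Q)$. As $L\setminus Q$ encloses $K_L\setminus T(Q)$, this would give $\sigma_x(L\cup Q)<\mu$.

If $L$ meets $A$, this is impossible because $L\cup Q$ separates $A$. Otherwise $Z$ contains a member of $A$. By (ii), $L\cup Q$ uses all of $I$, and adding that member would make its slack negative.

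*Step 3: a bound for one side.* Let
$$\psi(j)=\min_{Q\subseteq O\setminus L}\{C([a,j]\cup T(A\setminus L)\cup T(Q))-y(Q)\}.$$
By submodularity, the increments of $\psi$ lie between $0$ and those of $\varphi$.

Consider the games $G(E,w)$ with unions $(L\cap O)\cup\{r\}$ and $K^-=K_L$. A union in $L\cap O$ has reach $\varphi(j)$ if its route meets $I$ in $[a,j]$, and reach $0$ if it misses $I$. The reach of $r$ is defined in the same way from $T(A\cap L)$. Finally, set
$$\eta(\varphi(j))=\varphi(j^*)-\varphi(j)-\psi(j^*)+\psi(j).$$

By Step 1, $G(\mu_L,0)$ is the game of $\Gamma_L$ with $A\cap L$ merged, or with a null root added if $A\cap L=\emptyset$. By induction, $p(\mu_L,0)\le x(A\cap L)$.

Moreover, $s(\mu_L,0)\ge\mu'_L$. This is clear if $\mu'_L=0$. Otherwise, $\pi(Y)<\mu$ would imply $z(Y)=x(Y)$, by Lemma 2.1 applied to $\Gamma_L$. Then $\pi(Y)\ge\sigma_x(Y\cup(N\setminus L))\ge\mu$, because this coalition separates $A$.

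For large $w$, the game $G(\xi_L,w)$ is the reduced game of $y$, up to a constant charged to $r$. Let $e$, $\lambda_k$ and $U_k$ refer to that game, and put $\lambda(U)=\max_{k\in U}\lambda_k$. Let $w_L$ be the least $w\ge0$ such that
$$y(U)-v^-(U)-(\xi_L-\bar\xi(U)-w)^+\ge\lambda(U)\quad\text{for all }\emptyset\ne U\subseteq L\cap O. \tag{11}$$
Clearly $w_L\le\xi_L$.

The nucleolus of $G(\xi_L,w_L)$ still agrees with $y$ on $L\cap O$. Indeed, passing to this game replaces $e(U)$, for $r\notin U$, by
$$\tilde e(U)=e(U)-\big(\eta(\bar\xi(U))-w_L\big)^+\ge\lambda(U),$$
and changes no other value. The subtracted term is monotone in $U$ and must vanish on $U_k$, so it vanishes on all subsets of $U_k$. If $k\in X$ and $r\notin X$, submodularity now gives $\tilde e(X)\ge\tilde e(X\cap U_k)=e(X\cap U_k)$. So no $\lambda(i,j)$ changes, and (N2) applies.

Thus $p(\xi_L,w_L)=C(K_L)+\xi_L-y(L\cap O)$ and $s(\xi_L,w_L)=\xi_L-\gamma_L$. Lemma 3.3 yields
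$$C(K_L)-y(L\cap O)\le x(A\cap L)-\kappa_L,\qquad \kappa_L=\min\{\xi_L-w_L/2,\ \gamma_L+\mu'_L\}. \tag{12}$$
If $L=\emptyset$, the inequality holds with $\kappa_L=\gamma_L+\mu'_L=0$.

*Step 4: combining the sides.* Adding (12) and its counterpart gives $y_r\le x(A)+\omega_0-\kappa_L-\kappa_R$. It remains to prove $\kappa_L+\kappa_R\ge\omega_0$. If both are given by their second terms, this follows from (8).

Suppose that $\kappa_L$ is given by its first term, so that $\kappa_L\ge\xi_L/2$, and $\kappa_R$ by its second. Under the second alternative of (9), $\kappa_L\ge\mu_L-D$, and (8) suffices. Under the first, (8) and (10) give
$$\xi_L+2\kappa_R=\omega_0+(\alpha+\mu'_R)+(\gamma_R+\mu'_R)\ge\omega_0+\mu+\mu_R\ge2\omega_0.$$
The case with the sides exchanged is symmetric.

Suppose next that both are given by their first terms and that $\alpha>0$, so $\alpha\ge\mu$. It suffices to show $\xi_L+\xi_R\ge2\omega_0$. By (9), either both summands are at least $\omega_0$ or, say, $\xi_L=\omega-\gamma_R$. In the latter case, Step 2 gives $\xi_L+\xi_R\ge\omega+\mu\ge\omega_0+2\mu\ge2\omega_0$.

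Finally, suppose that both are given by their first terms and that $\alpha=0$. Put $s^*=\xi_L+\xi_R-\omega=\xi_L-\gamma_L\ge\mu$. We must show that $w_L+w_R\le2s^*$. Each summand is at most $\omega\le2\mu$, so we may assume that both are positive.

Then (11) is an equality at $w_L$ for some $V_L$ with $\xi_L-\bar\xi(V_L)\ge w_L>0$. Since $\bar\xi(V_L)<\omega-\gamma_R$, Step 1 provides $Q_L\subseteq Z$ with
$$\bar\xi(V_L)=C\big((T(L\setminus V_L)\cap I)\cup T(Q_L)\big)-y(Q_L).$$
Choose $V_R$ and $Q_R$ likewise, and let $V=V_L\cup V_R\cup(Z\setminus(Q_L\cup Q_R))$. This coalition encloses every section of $I$ that is counted in neither of these two formulas. Using $\sigma_y(Q_L\cap Q_R)\ge0$, we obtain
$$e_y(V)\le\sum_{J=L,R}\big(y(V_J)-v^-(V_J)+\bar\xi(V_J)\big)-\omega=\lambda(V_L)+\lambda(V_R)+s^*-w_L-w_R.$$

Lemma 3.1(b), applied to $\Gamma^A$, gives $Y$ with $V\subseteq Y\subseteq O$ and $\sigma_y(Y)\le e_y(V)$. The coalition $V_L$ uses $[a,j^*]$, and $\rho(j^*)\ge\omega$. Also $\lambda(V_L)\le\ell(Y\cap L)+\xi_L$, since the right-hand side is the slack of $Y\cap L$ in the reduced game. The same holds for $R$, so
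$$\sigma_y(Y)\ge\ell(Y\cap L)+\ell(Y\cap R)+\omega\ge\lambda(V_L)+\lambda(V_R)-s^*.$$
The last two displays give $w_L+w_R\le2s^*$. ∎

### 3.4. Proof of Theorem 3.1

It remains to find an interval to which one of the two propositions applies. Call a coalition $U$ a *block* if $e_x(U)\le\mu$ and $U$ encloses some section. If $e_x(U)\le\mu$ and $k\in U$ is not small, then (1) shows that $U$ encloses a section of $T(k)$. Lemma 3.1(b), with root $k$, therefore gives the following.

(†) If $e_x(Q)\le\mu$ and $k\notin Q$ is not small, some block disjoint from $Q$ encloses a section of $T(k)$.

*Case 1: there are two disjoint blocks.* Choose disjoint blocks $X$ and $Y$ enclosing sections $t<t'$, respectively, with $t$ and $t'$ as close as possible. Let $I$ consist of the sections strictly between them. No union uses both $t$ and $t'$, so $L$ and $R$ are disjoint. Both are nonempty, and $I\ne\emptyset$ because $\Gamma$ is linked.

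The members of $L$ that use a section of $I$ also use $t$, and so belong to $X$. By our choice, $X$ encloses no section of $I$. Hence $\mu_L\le e_x(X)\le\mu$ by (1).

Thus $L$ is a block enclosing $t$, and no block disjoint from $L$ encloses a section of $I$. This is condition (ii) for $L$. By (†), it also shows that all unions in $Z$ are small. The same reasoning holds for $R$, and Proposition 3.2 applies.

*Case 2: no two blocks are disjoint.* If all unions are small, Remark 3.1 applies with $Q=N$. Otherwise, let $h$ be a union that is not small, and let $X$ separate $A$ with $e_x(X)=\mu$. There is a coalition $S$ that meets $A$, omits $h$, and has $\sigma_x(S)\le\mu$. If $h\in X$, take $N\setminus X$. If $h\notin X$, take $S(X)$ with root $h$.

Now $N\setminus S$ is a block, so (†) shows that all members of $S$ are small. Slack is additive over coalitions with disjoint routes. Passing to a subcoalition that still meets $A$, we may therefore assume that $I=T(S)$ is an interval. Since $0\le\sigma_x(Z)=\sigma_x(S)-x(Z\setminus S)$, all unions in $Z$ are small and $\sigma_x(Z)\le\mu$.

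If $L\cap R\ne\emptyset$, Proposition 3.1 applies. Otherwise $\mu_L+\mu_R=\sigma_x(Z)\le\mu$. Each of $L$ and $R$ is then empty or a block, so (ii) holds by the assumption of this case, and Proposition 3.2 applies. ∎

### 3.5. The largest loss with arbitrary routes

**Theorem 3.2.** *In every generalized highway problem with $n\ge2$ unions, every alliance satisfies*
$$\nu_r(\Gamma^A)\le\frac n2\sum_{i\in A}\nu_i(\Gamma).$$
*As $n\to\infty$, there are problems in which an alliance of two unions multiplies its payment by $n/2-O(\sqrt n)$.*

*Proof.* By covariance, we may assume that every section has at least two users. Let $x=\nu(\Gamma)$ and $y=\nu(\Gamma^A)$. Lemma 3.1(b), applied to all outsiders in $\Gamma^A$, gives $y_r-v(A)\le c(A)-y_r$. Hence
$$2y_r\le c(A)+v(A)\le\sum_{i\in A}c(i).$$
Now take $i$ as the root in $\Gamma$. Each part $U$ has $e_x(U)\le\sigma_x(N\setminus\{i\})=x_i$, and there are at most $n-1$ parts. By subadditivity, $c(i)-x_i=e_x(N\setminus\{i\})\le(n-1)x_i$. This proves the upper bound.

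For the lower bound, fix $p_1,p_2\ge2$ and $m_1,m_2\ge1$. Put $\theta_i=m_i/(m_i+1)$ and $H=1+p_1\theta_1\ge2$. Consider the following problem.

- A central section costs $2$, and a union $j$ uses only this section.
- There are $p_1$ inner sections of cost $2m_1$. For each of them, $m_1$ *inner unions* use it and the central section.
- There are $p_2$ outer sections of cost $m_2H$. For each of them, $m_2$ *outer unions* use it, the central section and all inner sections.
- A union $u$ uses every section.

The alliance $\{u,j\}$ simply removes $j$. Set $s=1$ before the alliance and $s=2$ after it, and define
$$z_1=\frac{2m_1+s}{m_1+1},\qquad s'=s+p_1(z_1-s),\qquad z_2=\frac{m_2H+s'}{m_2+1}.$$
Then $s'=H$ before and $s'=2$ after, and in both cases $s\le z_1\le s'\le z_2$. Charge $1$ to $j$ when it is present, $z_1$ to each inner union, and $z_2$ to each outer union. Union $u$ pays the remainder, $s'+p_2(z_2-s')$.

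We check this allocation as Arin and Feltkamp (1997) do for games with a veto player. A nonempty coalition without $u$ and without outer unions has slack at least $s$, plus $z_1-s$ for each inner section it uses. One without $u$ but with outer unions has slack at least $s'$, plus $z_2-s'$ for each outer section it uses. These bounds are attained.

So each $k\ne u$ pays exactly $\lambda(u,k)$. As $v$ vanishes on coalitions without $u$, this payment also equals $\lambda(k,u)$. It follows that for $k,l\ne u$, the number $\lambda(k,l)$ is the smaller of their two payments. By (N2), the allocation is the nucleolus.

The total paid by the alliance therefore changes
$$\text{from}\quad H+1\quad\text{to}\quad 2+p_2\theta_2(H-2). \tag{13}$$
With $m_1=m_2=1$, we have $n=p_1+p_2+2$, and the ratio is $(8+p_2(p_1-2))/(2p_1+8)$. It remains to take $p_1=\lceil\sqrt n\,\rceil$. ∎

### 3.6. A characterization of the Shapley value

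Theorem 3.1 says that the outsiders do not gain in total. We now consider the corresponding requirement for each outsider. The first three properties below are versions, for quotient problems, of axioms in Gómez-Rodríguez et al. (2024).

- **(PO)** Payments add up to $C(K)$.
- **(ETPU)** Unions with equal routes pay the same.
- **(CPEU)** Adding a section used by a single union adds its cost to that union's payment and changes no other payment.
- **(NOG)** No outsider pays less after an alliance forms.

**Theorem 3.3.** *On generalized highway problems, the Shapley value is the only rule satisfying (PO), (ETPU), (CPEU) and (NOG).*

*Proof.* The formula for $\Phi$ gives all four properties. Conversely, let $f$ satisfy them. By (CPEU), we may assume that every section has at least two users. Fix a union $i$. Obtain $\Gamma'$ by splitting every other union with a nonempty route into one union for each of its sections. Repeated use of (NOG) gives $f_i(\Gamma)\ge f_i(\Gamma')$.

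Let $k\ne i$ have route $\{t\}$ in $\Gamma'$. Merge all the nonusers of $t$ with one user other than $k$, choosing $i$ if it uses $t$. Every other section now has a single user, so the first three axioms make $k$ pay $C(t)/|N_t|$. By (NOG), $f_k(\Gamma')\le C(t)/|N_t|$. Similarly, merging everyone else shows that a union with an empty route pays at most $0$.

Now (PO) gives $f_i(\Gamma')\ge\Phi_i(\Gamma)$. Thus $f_i(\Gamma)\ge\Phi_i(\Gamma)$ for every $i$, and (PO) forces equality. ∎

## 4. An application to vehicle classes

Gómez-Rodríguez et al. (2024) represent vehicle classes by dividing each section into levels. With two classes, light vehicles use level 0 and heavy vehicles use levels 0 and 1. Theorem 3.1 does not extend to this model, even if every trip is connected.

**Example 4.1.** Consider a road with seven sections and the following costs.

| Section | 1 | 2 | 3 | 4 | 5 | 6 | 7 |
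|---|---|---|---|---|---|---|---|
| Level 0 | 39 | 0 | 40 | 10 | 40 | 0 | 39 |
| Level 1 | 0 | 39 | 0 | 0 | 0 | 39 | 0 |

There are 22 vehicles, each forming its own union. The next table lists their trips and their nucleolus tolls before and after $u$ and $j$ form an alliance.

| Vehicles | Class | Trip | Toll before | Toll after |
|---|---|---|---|---|
| 4 on each trip | light | 3–4 and 4–5 | 9 | 10 |
| 3 on each trip | light | 1–5 and 3–7 | 13 | 12.25 |
| 3 on each trip | heavy | 2–5 and 3–6 | 13 | 12.25 |
| $j$ | light | 4 | 5 | merged with $u$ |
| $u$ | heavy | 1–7 | 13 | 19 |

This is the problem in the proof of Theorem 3.2, with $(p_1,m_1,p_2,m_2)=(2,4,4,3)$ and all costs multiplied by 5. In agreement with (13), the joint payment rises from 18 to 19. △

If level 1 and the six heavy vehicles other than $u$ are removed, we obtain a highway problem, corresponding to $p_2=2$. The joint payment now falls from 18 to 14.5. The six light vehicles on long trips still pay less after the alliance, so the nucleolus violates (NOG) even in the setting of Theorem 3.1.

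## 5. Conclusions

When each union has a connected route on a linear road with one vehicle class, the nucleolus never penalizes an alliance. On this domain it can replace the Shapley value in the first stage of a two-stage value, with any division inside the unions, and alliances remain harmless. With two vehicle classes this guarantee is lost, and with arbitrary routes the worst factor is asymptotically $n/2$.

Two questions are left open. One is the worst factor for a fixed number of vehicle classes. The other is whether Theorem 3.1 holds on a ring road, where a cut has two junctions and the argument of Section 3.3 does not apply directly.
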